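# PARAMETRIC CONVEX SEMI-INFINITE PROGRAMMING PROBLEMS: THE EXACT SMOOTHNESS NEEDED FOR THE MINIMAX SENSITIVITY FORMULA TO HOLD ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex optimization, semi-infinite programming, parametric problems, sensitivity analysis, Morse–Sard theorem

**Abstract.** We consider parametric convex semi-infinite programs with $n\geqslant2$ variables, a compact polyhedral index set in $\mathbb R^p$, and data of class $C^k$, $k\geqslant2$. We assume the Slater condition and uniformly bounded feasible sets, but nothing about the active indices. If $k\geqslant(n-1)p+1$, then at almost every parameter value satisfying the second-order sufficient condition, the optimal solution is differentiable and its derivative is the unique solution of the explicit minimax problem of Kostyukova and Tchemisova. For every smaller $k\geqslant2$, we construct a strongly convex program whose minimax problem gives a wrong derivative at all but countably many parameter values. For $k\geqslant(n-1)p+1$, the values of a scalar parameter at which the derivative exists but does not solve the minimax problem form a set of Hausdorff dimension at most $(n-1)p/(k-1)$. This bound is attained.

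## 1. Introduction

A basic task of sensitivity analysis is to compute the velocity of an optimal solution from derivatives of the data at a single parameter value [2; 3]. In semi-infinite programming (SIP), the active indices move with the parameter, and their motion contributes to this velocity. The literature controls this motion in three ways.

A. **Regularity of the lower-level problem.** This covers the reduction approach [4; 5] and, more generally, second-order regularity [3; 6].

B. **Generic data.** One describes the singularities that survive small perturbations of the problem [7].

C. **Assumptions on the perturbed solutions.** Kostyukova and Tchemisova [1] allow a degenerate lower-level problem. They assume that the active indices are finite in number, that both these indices and the solution have derivatives, and that certain auxiliary quadratic programs are solvable. They then prove that the derivative of the solution solves an explicit minimax problem.

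The authors of [1] propose the inverse problem of predicting the motion of the solution from the unperturbed problem. For this purpose, one must know when the minimax problem can be trusted without information about the motion of the active indices.

We study this question for the problem
$$
(\mathrm{SIP}(\varepsilon)):\qquad \min_x f_*(x,\varepsilon)\quad\text{s.t.}\quad f(x,t,\varepsilon)\leqslant0\quad\forall t\in T:=\{t\in\mathbb R^p: a_i^\top t\leqslant b_i,\ i\in I\},
$$
where $x\in\mathbb R^n$, $T$ is a nonempty compact polyhedron, and $\varepsilon$ ranges over an open interval $\mathcal E$. The functions $f_*$ and $f$ are of class $C^k$ and convex in $x$.

At an individual parameter value, the prediction can be wrong even for polynomial data. Take $n=2$, $T=[-1,1]$, and
$$
f_*=\tfrac12\|x\|^2-x_1-\varepsilon x_2,\qquad f=x_1+\|x\|^2+2t^3x_2-t^6 .
$$
The feasible set is $\{x: x_1+x_1^2+2x_2^2\leqslant0\}$, so the solution has derivative $(0,1/5)$ at $\varepsilon=0$. The minimax problem gives $(0,1/3)$. The question is therefore how large the set of such parameter values can be.

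We answer it for all $n\geqslant2$, $p\geqslant1$, $k\geqslant2$, under the Slater condition and uniform boundedness of the feasible sets. The answer depends on the inequality
$$
k\geqslant(n-1)p+1. \tag{1}
$$
If (1) holds, then at almost every parameter value where the second-order sufficient condition is satisfied, the solution is differentiable. Moreover, the minimax problem determines both its derivative and the second-order term of the optimal value (Theorem 3.4). If (1) fails, the minimax problem can give a wrong derivative outside a countable set, even for a strongly convex program with a constant solution (Theorem 4.1). Theorems 3.1 and 4.1 also give the largest possible Hausdorff dimension of the set on which the derivative exists but does not solve the minimax problem.

The number in (1) arises as follows. The optimality conditions use one derivative of the data. At most $n-1$ active indices with independent gradients can leave the velocity undetermined, and each of them has $p$ coordinates.

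## 2. Problem Statement, Notation, and Assumptions

Throughout, $n\geqslant2$, $p\geqslant1$, $k\geqslant2$ are integers, and
$$
d:=(n-1)p,\qquad \sigma:=d/(k-1).
$$
Thus (1) means that $\sigma\leqslant1$. The symbol $\mathcal H^\sigma$ denotes the $\sigma$-dimensional Hausdorff measure. The terms "null" and "almost every" refer to Lebesgue measure.

**Assumption 2.1.** *For each $\varepsilon\in\mathcal E$, there is $\bar x$ with $f(\bar x,t,\varepsilon)<0$ for all $t\in T$. The feasible sets of all problems* (SIP($\varepsilon$)) *lie in one closed ball $B$.*

Let $v(\varepsilon)$ be the optimal value, and let $x(\varepsilon)$ be an arbitrarily selected optimal solution. Denote by $\mathcal D$ the set of points at which $x(\cdot)$ is differentiable.

Moving a point $x\in B$ towards a Slater point shows that, on each compact subinterval of $\mathcal E$, there is $C$ such that
$$
v(\varepsilon)\leqslant f_*(x,\varepsilon)+C\max\Big\{0,\ \max_{t\in T}f(x,t,\varepsilon)\Big\}\qquad\forall x\in B. \tag{2}
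$$
In particular, $v$ is locally Lipschitz.

Fix $\varepsilon$ and let $T_a:=\{t\in T: f(x(\varepsilon),t,\varepsilon)=0\}$. This set may be infinite. For $t\in T_a$, evaluating all derivatives at $(x(\varepsilon),t,\varepsilon)$, put
$$
q_*:=\frac{\partial f_*}{\partial x},\quad q_t:=\frac{\partial f}{\partial x},\quad \omega_t:=\frac{\partial f}{\partial\varepsilon},\quad D_t:=\frac{\partial^2f}{\partial t^2},\quad A_t:=\frac{\partial^2f}{\partial x\partial t}\in\mathbb R^{n\times p},\quad c_t:=\frac{\partial^2f}{\partial t\partial\varepsilon}.
$$
With $I_a(t):=\{i\in I:a_i^\top t=b_i\}$, define
$$
L(t):=\{l: a_i^\top l=0,\ i\in I_a(t)\},\qquad K(t):=\Big\{l: a_i^\top l\leqslant0,\ i\in I_a(t),\ l^\top\frac{\partial f}{\partial t}=0\Big\}.
$$
Since $t$ maximizes $f(x(\varepsilon),\cdot,\varepsilon)$ on $T$, the cone $K(t)$ is a face of the tangent cone of $T$ at $t$, and
$$
K(t)+L(t)=K(t),\qquad l^\top D_tl\leqslant0\quad\forall l\in K(t). \tag{3}
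$$
Let $\Pi_t$ be the orthogonal projector onto the linear span of $K(t)$. As $t$ and $\varepsilon$ vary, only finitely many such projectors occur.

A *multiplier* is a nonnegative family $y=(y_t)$ with finite support $S(y)\subset T_a$ such that $q_*+\sum y_tq_t=0$. Sums of this kind always run over $S(y)$. By the Slater condition, the set $Y$ of multipliers is nonempty and $\sum y_t$ is bounded on it [3; 4].

We call $y$ *basic* if the vectors $q_t$, $t\in S(y)$, are linearly independent. The multipliers supported in a given finite set form a polytope whose vertices are basic. Hence every multiplier is a convex combination of basic ones.

For the Lagrange function $\mathcal L_y(x,\varepsilon):=f_*(x,\varepsilon)+\sum y_tf(x,t,\varepsilon)$, put
$$
D(y):=\frac{\partial^2\mathcal L_y}{\partial x^2},\qquad c(y):=\frac{\partial^2\mathcal L_y}{\partial x\partial\varepsilon},\qquad \pi(y):=\frac{\partial\mathcal L_y}{\partial\varepsilon}.
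$$
Following [1], introduce
$$
\Omega_t(\varkappa):=\frac12\varkappa^\top\frac{\partial^2f}{\partial x^2}\varkappa+\varkappa^\top\frac{\partial^2f}{\partial x\partial\varepsilon}+\frac12\frac{\partial^2f}{\partial\varepsilon^2},\qquad
\rho_t(\varkappa):=\sup_{\tau\in K(t)}\Big(\frac12\tau^\top D_t\tau+c_t^\top\tau+\varkappa^\top A_t\tau\Big).
$$
Define $\Omega_*$ like $\Omega_t$, with $f_*$ in place of $f$, and set
$$
F_y(\varkappa):=\Omega_*(\varkappa)+\sum y_t\big(\Omega_t(\varkappa)+\rho_t(\varkappa)\big)\in\mathbb R\cup\{+\infty\}.
$$
Let $Y^0$ and $\mathcal X^*$ be the solution sets of the problems
$$
(\mathrm{LP}):\ \max_{y\in Y}\sum y_t\omega_t;\qquad\quad(\mathrm{DLP}):\ \min q_*^\top\varkappa\quad\text{s.t.}\quad q_t^\top\varkappa+\omega_t\leqslant0,\ t\in T_a.
$$
The minimax problem is
$$
(\mathrm{MM}(\varepsilon)):\qquad F(\varkappa):=\sup_{y\in Y^0}F_y(\varkappa)\to\min,\qquad\varkappa\in\mathcal X^*.
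$$
For finite $T_a$, it is problem (53) of [1].

Finally, define the critical cone and the second-order form by
$$
\mathcal C:=\{\xi: q_*^\top\xi\leqslant0,\ q_t^\top\xi\leqslant0\ \ \forall t\in T_a\},
$$
$$
Q_y(\xi):=\xi^\top D(y)\xi+\sum y_t\sup_{l\in K(t)}\big(l^\top D_tl+2\xi^\top A_tl\big)\in[0,+\infty].
$$
For $\xi\in\mathcal C$, $y\in Y$, and $t\in S(y)$, we have $q_*^\top\xi=q_t^\top\xi=0$. The *second-order sufficient condition* (cf. [3; 5]) is
$$
(\mathrm{SOSC}):\qquad\text{for every }\xi\in\mathcal C\setminus\{0\}\text{ there is }y\in Y\text{ with }Q_y(\xi)>0.
$$
It holds, for example, when $\partial^2f_*/\partial x^2$ is positive definite. It requires no nondegeneracy of the matrices $D_t$.

## 3. Main results

### 3.1. Properties of the derivative of the solution function

In [1], the optimality conditions are differentiated along the trajectories of the active indices. Such trajectories need not exist. We show that the differentiated system is nevertheless solvable outside an $\mathcal H^\sigma$-negligible set.

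**Theorem 3.1.** *Let Assumption* 2.1 *hold. There is a set $\mathcal N$ with $\mathcal H^\sigma(\mathcal N)=0$ such that, for $\varepsilon\in\mathcal D\setminus\mathcal N$ and $\varkappa^*:=x'(\varepsilon)$, the following statements are true.*

*i) For every basic multiplier $y$, there are $\tau_t\in L(t)$ and $\eta_t\in\mathbb R$, $t\in S(y)$, such that*
$$
\Pi_t\big(D_t\tau_t+A_t^\top\varkappa^*+c_t\big)=0,\qquad t\in S(y), \tag{4}
$$
$$
D(y)\varkappa^*+c(y)+\sum\big(y_tA_t\tau_t+\eta_tq_t\big)=0. \tag{5}
$$

*ii) We have $Y^0=Y$ and $\mathcal X^*=\varkappa^*+\mathcal C$. For every $y\in Y$, the number $F_y(\varkappa^*)$ is finite and*
$$
F_y(\varkappa^*+\xi)=F_y(\varkappa^*)+\tfrac12Q_y(\xi)\qquad\forall\xi\in\mathcal C. \tag{6}
$$
*In particular, $\varkappa^*$ solves* (MM($\varepsilon$)).

**Proof.** To prove i), we use Proposition 6.1 of the Appendix with
$$
\ell=k-1,\qquad E=\mathcal D,\qquad u(\varepsilon)=(x(\varepsilon),\varepsilon),\qquad \dot u(\varepsilon)=(x'(\varepsilon),1).
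$$
Fix $0\leqslant r\leqslant n-1$, faces $T_1,\dots,T_r$ of $T$, and projectors $\Pi^1,\dots,\Pi^r$ from the finite list mentioned after (3). For $w=(t_s,y_s)_{s=1}^r$, with $t_s\in\operatorname{aff}T_s$ and $y_s\in\mathbb R$, define the $C^{k-1}$ mapping
$$
G(w,x,\varepsilon):=\Big(\frac{\partial f_*(x,\varepsilon)}{\partial x}+\sum_{s=1}^ry_s\frac{\partial f(x,t_s,\varepsilon)}{\partial x};\quad \Pi^s\frac{\partial f(x,t_s,\varepsilon)}{\partial t},\ s=1,\dots,r\Big). \tag{7}
$$

Let $y$ be a basic multiplier with support $\{t_1,\dots,t_r\}$. Choose $T_s$ to be the face containing $t_s$ in its relative interior, and let $\Pi^s=\Pi_{t_s}$. Then $y$ gives a zero of $G$, and $\operatorname{aff}T_s=t_s+L(t_s)$.

The $r$ columns of $G_w$ corresponding to $y_1,\dots,y_r$ are linearly independent. Therefore
$$
\dim\ker G_w\leqslant rp\leqslant d.
$$
By Proposition 6.1, outside an $\mathcal H^\sigma$-negligible set of parameters, the equation $G_w\dot w+G_u\dot u=0$ is solvable at every such zero. This equation is exactly (4), (5).

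For basic multipliers with $n$ support points, apply the proposition to each mapping $\Pi\,\partial f/\partial t$ separately, with $w=t$ in the affine hull of a face. The kernel has dimension at most $p\leqslant d$, so we obtain (4). Equation (5) can then be solved for the $\eta_t$, because the vectors $q_t$ span $\mathbb R^n$.

Only finitely many mappings have been used. Let $\mathcal N$ be the union of their exceptional sets. This proves i).

Let us deduce ii). For $t\in T_a$, the function $e\mapsto f(x(e),t,e)$ is nonpositive and vanishes at $\varepsilon$. Hence
$$
q_t^\top\varkappa^*+\omega_t=0\qquad\forall t\in T_a. \tag{8}
$$
Thus the objective of (LP) is constant on $Y$. Substituting $\varkappa=\varkappa^*+\xi$ in (DLP) gives $\mathcal X^*=\varkappa^*+\mathcal C$.

Let $y$ be basic and $t\in S(y)$. By (3), we can write $\tau=\tau_t+l$, $l\in K(t)$, in the definition of $\rho_t$. Using (3) and (4), we get
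$$
\rho_t(\varkappa^*)=\tfrac12\big(A_t^\top\varkappa^*+c_t\big)^\top\tau_t, \tag{9}
$$
$$
\rho_t(\varkappa^*+\xi)=\rho_t(\varkappa^*)+\xi^\top A_t\tau_t+\tfrac12\sup_{l\in K(t)}\big(l^\top D_tl+2\xi^\top A_tl\big).
$$
Consequently,
$$
F_y(\varkappa^*+\xi)=F_y(\varkappa^*)+\xi^\top\Big(D(y)\varkappa^*+c(y)+\sum y_tA_t\tau_t\Big)+\tfrac12Q_y(\xi).
$$
By (5), the middle term equals $-\sum\eta_tq_t^\top\xi$, which vanishes for $\xi\in\mathcal C$. This proves (6) for basic multipliers.

Both $F_y$ and $Q_y$ are affine in $y$, so (6) holds for all $y\in Y$. Since $Q_y\geqslant0$, the vector $\varkappa^*$ minimizes every $F_y$ on $\mathcal X^*$, and hence their supremum. □

### 3.2. Existence of the derivative and expansion of the optimal value

The next two lemmas use only $C^2$ smoothness. When $v$ is differentiable at $\varepsilon$, write
$$
R(\varepsilon,h):=v(\varepsilon+h)-v(\varepsilon)-v'(\varepsilon)h.
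$$

**Lemma 3.2.** *Let Assumption* 2.1 *hold. Suppose that $\varepsilon\in\mathcal D$, or that $v$ is differentiable at $\varepsilon$ and* (SOSC) *holds there. Then $v'(\varepsilon)$ exists, and there is an integer $M\geqslant1$ such that*
$$
\|x(\varepsilon+h)-x(\varepsilon)\|^2\leqslant MR(\varepsilon,h)+M^2h^2\qquad\text{for }|h|\leqslant1/M. \tag{10}
$$

**Proof.** Put $\Delta x:=x(\varepsilon+h)-x(\varepsilon)$. For a fixed $y\in Y$ and small $h$, Taylor's formula gives
$$
v(\varepsilon+h)\geqslant\mathcal L_y(x(\varepsilon+h),\varepsilon+h)\geqslant v(\varepsilon)+\pi(y)h-C\big(\|\Delta x\|^2+h^2\big). \tag{11}
$$
If $\varepsilon\in\mathcal D$, then $\Delta x=O(h)$. The chain rule and (8), which holds on all of $\mathcal D$, give $v'(\varepsilon)=\pi(y)$. Thus (11) implies (10).

Now assume the second alternative. We claim that there are no points $x(\varepsilon)+\delta_m\xi_m$, feasible for (SIP($\varepsilon+h_m$)), such that $\|\xi_m\|=1$, $0<\delta_m\to0$, $h_m=o(\delta_m)$, and
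$$
f_*(x(\varepsilon)+\delta_m\xi_m,\varepsilon+h_m)\leqslant v(\varepsilon)+\pi(y)h_m+o(\delta_m^2)\qquad\forall y\in Y. \tag{12}
$$
Otherwise, pass to a subsequence with $\xi_m\to\xi$. Feasibility and (12) imply $\xi\in\mathcal C$.

Take $y\in Y$ and $l_t\in K(t)$, $t\in S(y)$. For large $m$, we have $t+\delta_ml_t\in T$. Add the nonpositive terms
$$
y_tf(x(\varepsilon)+\delta_m\xi_m,\ t+\delta_ml_t,\ \varepsilon+h_m)
$$
to the left side of (12), and expand to second order. The first-order terms cancel, leaving
$$
\xi^\top D(y)\xi+\sum y_t\big(l_t^\top D_tl_t+2\xi^\top A_tl_t\big)\leqslant0.
$$
Hence $Q_y(\xi)\leqslant0$ for all $y$, contrary to (SOSC). The claim is proved.

The solution set is convex, so the claim with $h_m=0$ shows that the solution at $\varepsilon$ is unique. By compactness and the continuity of $v$, it follows that $\Delta x\to0$ as $h\to0$. Since $x(\varepsilon)$ minimizes $\mathcal L_y(\cdot,\varepsilon)$,
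$$
v(\varepsilon+h)\geqslant\mathcal L_y(x(\varepsilon+h),\varepsilon)+\pi(y)h+o(h)\geqslant v(\varepsilon)+\pi(y)h+o(h).
$$
Thus $\pi(y)=v'(\varepsilon)$ for every $y\in Y$.

If (10) fails for every $M$, there are $h_m\to0$ such that, with $\delta_m:=\|x(\varepsilon+h_m)-x(\varepsilon)\|$,
$$
\delta_m^2/m-mh_m^2>R(\varepsilon,h_m)\geqslant-C(\delta_m^2+h_m^2).
$$
These inequalities imply $\delta_m>0$ for large $m$, $h_m=o(\delta_m)$, and (12). This contradicts the claim. □

**Lemma 3.3.** *Let Assumption* 2.1 *hold, and let $E$ be the set of points satisfying the conclusion of Lemma* 3.2. *Up to a null set, $E$ is a countable union of sets $E_j\subset\mathcal D$ with the following property. For each $\varepsilon\in E_j$, there is a number $v''(\varepsilon)$ such that*
$$
R(\varepsilon,h)=\tfrac12v''(\varepsilon)h^2+o(h^2), \tag{13}
$$
$$
v'(e)=v'(\varepsilon)+v''(\varepsilon)(e-\varepsilon)+o(e-\varepsilon)\qquad\text{as }E_j\ni e\to\varepsilon. \tag{14}
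$$

**Proof.** Split $E$ into countably many sets $E'$, relatively compact in $\mathcal E$, on which (10) holds with a common $M$ and $\operatorname{diam}E'\leqslant1/(2M)$. Put
$$
V(e):=\sup_{\varepsilon\in E'}\big[v(\varepsilon)+v'(\varepsilon)(e-\varepsilon)-M(e-\varepsilon)^2\big].
$$
The function $V(e)+Me^2$ is finite and convex. By (10), $V\leqslant v$ near $E'$, with equality on $E'$.

At almost every point, $V$ has a second-order expansion, and $V'$ is differentiable relative to its domain with the corresponding derivative. Delete all other points from $E'$. Then $V'=v'$ on $E'$, which gives (14) with $v'':=V''$.

Moreover, (10) gives $\|x(e)-x(\varepsilon)\|\leqslant C_\varepsilon|e-\varepsilon|$ for $e,\varepsilon\in E'$. Hence $E'$ is a countable union of sets $E''$ on which $x(\cdot)$ is Lipschitz.

Almost every $\varepsilon\in E''$ is a density point of the closure of $E''$. At such a point, for small $h$, we can write
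$$
\varepsilon+h=\lambda\varepsilon^-+(1-\lambda)\varepsilon^+,\qquad \lambda\in[0,1],\quad\varepsilon^\pm\in E'',\quad\varepsilon^+-\varepsilon^-=o(h).
$$
Put $\tilde x:=\lambda x(\varepsilon^-)+(1-\lambda)x(\varepsilon^+)$. The points $(x(\varepsilon^\pm),\varepsilon^\pm)$ are at distance $o(h)$ from each other, and the second derivatives of the data are locally bounded. Therefore $f(\tilde x,t,\varepsilon+h)\leqslant o(h^2)$ uniformly in $t$, and
$$
f_*(\tilde x,\varepsilon+h)\leqslant\lambda V(\varepsilon^-)+(1-\lambda)V(\varepsilon^+)+o(h^2)=V(\varepsilon+h)+o(h^2).
$$
By (2), $v(\varepsilon+h)\leqslant V(\varepsilon+h)+o(h^2)$. Together with $V\leqslant v$, this proves (13).

Now (10) and (13) give $x(\varepsilon+h)-x(\varepsilon)=O(h)$. By Stepanov's theorem [8, 3.1.9], any function is differentiable at almost every point where such a bound holds. □

**Theorem 3.4.** *Let Assumption* 2.1 *hold and let $k\geqslant(n-1)p+1$. Then the following statements are true for almost every $\varepsilon\in\mathcal E$.*

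*i) If $x'(\varepsilon)$ exists, then it solves* (MM($\varepsilon$)), *the optimal value $F(x'(\varepsilon))$ equals $F_y(x'(\varepsilon))$ for every $y\in Y$, and*
$$
v(\varepsilon+h)=v(\varepsilon)+v'(\varepsilon)h+F(x'(\varepsilon))h^2+o(h^2).
$$

*ii) Condition* (SOSC) *holds at $\varepsilon$ if and only if $x'(\varepsilon)$ exists and is the unique solution of* (MM($\varepsilon$)).

**Proof.** Since $\sigma\leqslant1$, every $\mathcal H^\sigma$-negligible set is null. By Theorem 3.1 and Lemmas 3.2, 3.3, statement i) will follow if we prove
$$
v''(\varepsilon)=2F_y(\varkappa^*),\qquad \varkappa^*:=x'(\varepsilon), \tag{15}
$$
for almost every $\varepsilon\in E_j$ and all basic multipliers $y$.

*Multipliers with at most $n-1$ support points.* Append to (7) the component
$$
\frac{\partial f_*(x,\varepsilon)}{\partial\varepsilon}+\sum_{s=1}^ry_s\frac{\partial f(x,t_s,\varepsilon)}{\partial\varepsilon}-\pi,
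$$
where $\pi$ is an additional variable. By (14), Proposition 6.1 applies on $E_j$ with $u(\varepsilon)=(x(\varepsilon),\varepsilon,v'(\varepsilon))$. The new component vanishes because $\pi(y)=v'(\varepsilon)$, and the bound on the kernel remains valid.

For almost every $\varepsilon\in E_j$ and all such $y$, we obtain a solution of (4), (5) that also satisfies
$$
v''(\varepsilon)=\frac{\partial^2\mathcal L_y}{\partial\varepsilon^2}+c(y)^\top\varkappa^*+\sum\big(y_tc_t^\top\tau_t+\eta_t\omega_t\big).
$$
Add the scalar product of (5) with $\varkappa^*$. The terms containing $\eta_t$ cancel by (8), and (9) yields (15).

*Multipliers with $n$ support points.* The preceding argument would require $k\geqslant np+1$. To avoid this loss, we first gain regularity of $x(\cdot)$ and then treat the indices separately.

Suppose that $\varepsilon\in E_j$ has such a basic multiplier. By (13) and Taylor's formula,
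$$
\sum y_tf(x(\varepsilon+h),t,\varepsilon+h)=\mathcal L_y(x(\varepsilon+h),\varepsilon+h)-v(\varepsilon+h)=O(h^2).
$$
All summands are nonpositive, so each is $O(h^2)$. By (8),
$$
q_t^\top\big(x(\varepsilon+h)-x(\varepsilon)-h\varkappa^*\big)=O(h^2),\qquad t\in S(y).
$$
The vectors $q_t$ form a basis, so $x(\varepsilon+h)-x(\varepsilon)-h\varkappa^*=O(h^2)$.

The points under consideration can therefore be split into countably many sets $E^*\subset E_j$ on which, for some $M$,
$$
\|x(e)-x(\varepsilon)-x'(\varepsilon)(e-\varepsilon)\|\leqslant M(e-\varepsilon)^2\qquad\forall e,\varepsilon\in E^*.
$$
Interchanging $e$ and $\varepsilon$ shows that $x'$ is Lipschitz on $E^*$. At almost every point of $E^*$, it has a derivative $\chi$ relative to $E^*$.

On the set of these points, apply Proposition 6.1 with $u(\varepsilon)=(x(\varepsilon),\varepsilon,x'(\varepsilon))$ to the finitely many mappings
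$$
G(t,x,\varepsilon,\varkappa):=\Big(\Pi\frac{\partial f}{\partial t};\ \ \varkappa^\top\frac{\partial f}{\partial x}+\frac{\partial f}{\partial\varepsilon}\Big),
$$
where $w=t$ ranges over the affine hull of a face. Each active index gives a zero of the appropriate mapping by (8), and the kernel has dimension at most $p\leqslant d$.

For almost every $\varepsilon\in E^*$ and every $t\in T_a$, we obtain $\tau_t\in L(t)$ satisfying (4) and
$$
q_t^\top\chi+2\Omega_t(\varkappa^*)+\big(A_t^\top\varkappa^*+c_t\big)^\top\tau_t=0.
$$
By (9), this means $-q_t^\top\chi=2\Omega_t(\varkappa^*)+2\rho_t(\varkappa^*)$. Differentiating $v'=q_*^\top x'+\partial f_*/\partial\varepsilon$ along $E^*$ at a nonisolated point gives
$$
v''(\varepsilon)=2\Omega_*(\varkappa^*)+q_*^\top\chi=2\Omega_*(\varkappa^*)-\sum y_tq_t^\top\chi=2F_y(\varkappa^*).
$$
This proves (15), and hence i).

To prove ii), recall that $v$ is differentiable almost everywhere. By Lemmas 3.2 and 3.3, almost every point satisfying (SOSC) belongs to $\mathcal D$. At almost every point of $\mathcal D$, relations (6) and (15) give
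$$
F(\varkappa^*+\xi)=\tfrac12v''(\varepsilon)+\tfrac12\sup_{y\in Y}Q_y(\xi),\qquad\xi\in\mathcal C.
$$
Thus $\varkappa^*$ is the only minimizer exactly when (SOSC) holds. □

The smoothness needed for the derivative formula does not grow with the number of parameters.

**Corollary 3.5.** *Let $\mathcal E$ be an open subset of $\mathbb R^m$, and let Assumption* 2.1 *and* (1) *hold. At almost every point $\varepsilon$ where $x(\cdot)$ is Fréchet differentiable, and for every $e\in\mathbb R^m$, the vector $x'(\varepsilon)e$ solves the minimax problem of the family $h\mapsto(\mathrm{SIP}(\varepsilon+he))$ at $h=0$.*

**Proof.** The differentiability set is Borel, and $x$, $x'$ are Borel on it. For a coordinate direction, the set of points at which (4), (5) is unsolvable for some basic multiplier is a projection of a Borel set, and hence measurable. It is null by Theorem 3.1 and Fubini's theorem.

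The system is linear in the direction and the unknowns jointly. Outside the union of these $m$ null sets, it is therefore solvable for every direction. The deduction of ii) from i) in Theorem 3.1 completes the proof. □

## 4. Sharpness of the smoothness assumption

We now show that neither (1) nor the exponent $\sigma$ can be improved. The construction distributes the binary digits of the parameter among the $(n-1)p$ coordinates of the active indices. It uses functions with many critical values, in the manner of Whitney [9].

**Theorem 4.1.** *For all $n\geqslant2$, $p\geqslant1$, $k\geqslant2$, there is a convex problem* (SIP($\varepsilon$)) *with $C^k$ data satisfying Assumption* 2.1, *in which $T$ is a cube and*
$$
f_*(x,\varepsilon)=\tfrac12\|x\|^2-x_1-\dots-x_{n-1}-\varepsilon x_n,
$$
*and there is a set $E\subset\mathcal E$ such that for every $\varepsilon\in E$:*

*a) there are exactly $n-1$ active indices, their gradients $q_t$ are linearly independent, and the unique multiplier is positive at each of them;*

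*b) $x'(\varepsilon)=0$, whereas* (MM($\varepsilon$)) *has a unique solution, and this solution is nonzero.*

*If $k\leqslant(n-1)p$, then $\mathcal E\setminus E$ is countable and $x(\cdot)\equiv0$. If $k\geqslant(n-1)p+1$, then $E$ has Hausdorff dimension $(n-1)p/(k-1)$.*

**Proof.** Put $\ell:=k-1$ and
$$
\theta_j:=\begin{cases}2^{-jd},&\ell<d,\\ 2^{-j\ell}j^{-2\ell-2},&\ell\geqslant d,\end{cases}\qquad\gamma_j:=\frac{2^{-j}}{j(j+1)},\qquad j\geqslant1.
$$
In both cases, $\sum_j\theta_j\gamma_j^{-\ell}<\infty$.

*Step 1. A function with many critical values.* Let $\Gamma\subset[0,1]$ be the compact set of sums $\sum_j\alpha_j2^{-j}/j$ with $\alpha_j\in\{0,1\}$. Two sums whose digits first differ at place $i$ are at least $\gamma_i$ apart. Hence the parts of $\Gamma$ with $\alpha_j=0$ and $\alpha_j=1$ are at distance at least $\gamma_j$.

By mollification, there is $\beta_j\in C^\infty(\mathbb R)$ that equals $\alpha_j$ near each point of $\Gamma$ and satisfies $|\beta_j^{(i)}|\leqslant C_i\gamma_j^{-i}$. Thus
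$$
\varphi:=\sum_j\theta_j\beta_j\in C^\ell(\mathbb R),\qquad\varphi'=0\ \text{ on }\Gamma.
$$
For $w\in\Gamma^d$, put
$$
\Phi(w):=\sum_{\nu=1}^d2^{\nu-1}\varphi(w_\nu)=\sum_jm_j\theta_j. \tag{16}
$$
Here the binary digits of $m_j\in\{0,\dots,2^d-1\}$ are the $j$-th digits of $w_1,\dots,w_d$. The correspondence between $w$ and $(m_j)$ is bijective. Let
$$
\Theta:=\Phi(\Gamma^d),\qquad\mathcal E:=(0,\max\Theta).
$$

*Step 2. The constraint function.* Let $T:=[-1,2n]^p$. For $s=1,\dots,n-1$, choose $\chi_s\in C_c^\infty(\mathbb R^p)$ equal to one near $[2s,2s+1]^p$ and to zero near the other such cubes. Define
$$
t_s(w):=\big(2s+w_{(s-1)p+i}\big)_{i=1}^p,\qquad g(t):=\sum_{s=1}^{n-1}\chi_s(t)\sum_{i=1}^p2^{(s-1)p+i-1}\varphi(t^{(i)}-2s),
$$
where $t^{(i)}$ are the coordinates of $t$. Then $g\in C_c^\ell(\mathbb R^p)$, and
$$
\nabla g(t_s(w))=0,\qquad\sum_{s=1}^{n-1}g(t_s(w))=\Phi(w),\qquad w\in\Gamma^d. \tag{17}
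$$

To gain one derivative, we use the standard lifting from trace theory. Take $\varrho\in C_c^\infty(\mathbb R^p)$ with integral one, and put
$$
\Lambda(z,t):=z\int g(t+z\zeta)\varrho(\zeta)\,d\zeta,\qquad z\in\mathbb R.
$$
Integration by parts gives
$$
\frac{\partial\Lambda}{\partial t}=-\int g(t+z\zeta)\nabla\varrho(\zeta)\,d\zeta,\qquad
\frac{\partial\Lambda}{\partial z}=\int g(t+z\zeta)\big[\varrho(\zeta)-\operatorname{div}(\zeta\varrho(\zeta))\big]d\zeta.
$$
Hence $\Lambda\in C^{\ell+1}=C^k$, and its second derivatives are bounded. Also, $\Lambda(0,t)=0$ and $\partial\Lambda(0,t)/\partial z=g(t)$.

Choose $\psi\in C^\infty(\mathbb R^{p+1})$ whose zero set is exactly the compact set
$$
\{(t_s(w),\Phi(w)): w\in\Gamma^d,\ 1\leqslant s\leqslant n-1\}.
$$
For $M$ with $2M>\sup|\partial^2\Lambda/\partial z^2|$, define
$$
f(x,t,\varepsilon):=\sum_{s=1}^{n-1}\chi_s(t)x_s+\Lambda(x_n,t)+M\|x\|^2-\psi(t,\varepsilon)^8. \tag{18}
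$$
This function is of class $C^k$ and strongly convex in $x$. The feasible sets are uniformly bounded and contain $0$.

If $\varepsilon\notin\Theta$, then $0$ is a Slater point. If $\varepsilon\in\Theta$, the indices active at $0$ are the points $t_s(w)$ with $\Phi(w)=\varepsilon$. Their gradients are
$$
q_{t_s(w)}=e_s+g(t_s(w))e_n, \tag{19}
$$
where $e_1,\dots,e_n$ is the standard basis. A small step in the direction $-(e_1+\dots+e_{n-1})$ gives a Slater point. Thus Assumption 2.1 holds.

*Step 3. The minimax problem.* Let $\varepsilon=\Phi(w)\in\mathcal E$. By (17) and (19), the weights $y_{t_s(w)}=1$ form a multiplier at $x=0$. Hence $x(\varepsilon)=0$.

Suppose that $w$ is the only preimage of $\varepsilon$. Then a) follows from (19). By (17) and (18), all of $\omega_t,D_t,A_t,c_t$ vanish at the active indices. Therefore
$$
\mathcal X^*=\mathbb R\,\bar\xi,\qquad\bar\xi:=e_n-\sum_{s=1}^{n-1}g(t_s(w))e_s,\qquad F(\varkappa)=\tfrac12\varkappa^\top D(y)\varkappa-\varkappa_n.
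$$
Since $D(y)$ is positive definite, the unique solution of (MM($\varepsilon$)) is
$$
\bar\xi\big/\big(\bar\xi^\top D(y)\bar\xi\big)\ne0.
$$

If $\ell<d$, then (16) is an expansion in base $2^d$. Thus $\Theta=[0,1]$, $x(\cdot)\equiv0$, and all but countably many points have a single preimage. This proves the theorem for $k\leqslant d$.

*Step 4. The case $\ell\geqslant d$.* Now $\theta_{j+1}<2^{-d}\theta_j$. Fixing $m_1,\dots,m_j$ in (16) gives a set whose convex hull we call an interval of rank $j$. These intervals have endpoints in $\Theta$ and length less than $\theta_j$. Their left endpoints are at least $\theta_j$ apart. In particular, $\Phi$ is injective.

Let $\mu$ be the distribution of (16) for independent, uniformly distributed digits $m_j$. An interval $J$ of length $\theta_{j+1}<|J|\leqslant\theta_j$ meets at most three intervals of rank $j$. Hence
$$
\mu(J)\leqslant3\cdot2^{-jd}\leqslant C_{\sigma'}|J|^{\sigma'}\qquad\text{for every }0<\sigma'<\sigma.
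$$
Summing over a cover shows that every set of full $\mu$-measure has Hausdorff dimension at least $\sigma$.

Let $E$ consist of the points of $\Theta\cap\mathcal E$ such that, for all large $j$, the digits $m_{j+1},\dots,m_{2j}$ are neither all $0$ nor all $2^d-1$. By the Borel–Cantelli lemma, $\mu(E)=1$. It remains to prove that $x'=0$ on $E$.

Let $\varepsilon\in E$. For large $j$, this point is at distance at least $\theta_{2j}$ from both endpoints $\varepsilon^\pm=\Phi(w^\pm)$ of its interval of rank $j$. Given small $h\ne0$, choose $j$ with $\theta_{2j+2}\leqslant|h|<\theta_{2j}$. Since $\theta_j^2\leqslant C\theta_{2j+2}$, we have
$$
\varepsilon+h=\lambda\varepsilon^-+(1-\lambda)\varepsilon^+,\qquad\lambda\in[0,1],\qquad\varepsilon^+-\varepsilon^-\leqslant C|h|^{1/2}.
$$
Consider
$$
\mathcal L(x):=f_*(x,\varepsilon+h)+\sum_{s=1}^{n-1}\big[\lambda f(x,t_s(w^-),\varepsilon+h)+(1-\lambda)f(x,t_s(w^+),\varepsilon+h)\big].
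$$
By (17) and (19), $\nabla\mathcal L(0)=0$. Since $\psi(t_s(w^\pm),\varepsilon^\pm)=0$, we also have $\mathcal L(0)\geqslant-Ch^4$. The point $0$ is feasible with cost zero, so strong convexity gives
$$
0\geqslant v(\varepsilon+h)\geqslant\mathcal L(x(\varepsilon+h))\geqslant\tfrac12\|x(\varepsilon+h)\|^2-Ch^4.
$$
Thus $x'(\varepsilon)=0$. By Step 3, statements a) and b) hold on $E$. Theorem 3.1 now shows that the dimension of $E$ is exactly $\sigma$. □

These problems satisfy (SOSC) at every parameter value. Combining Theorems 3.4 and 4.1, we obtain the following criterion.

**Corollary 4.2.** *For $n\geqslant2$, $p\geqslant1$, $k\geqslant2$, the following statements are equivalent:*

- *for every convex problem* (SIP($\varepsilon$)) *with $C^k$ data that satisfies Assumption* 2.1 *and* (SOSC) *on $\mathcal E$, the derivative $x'(\varepsilon)$ exists and solves* (MM($\varepsilon$)) *for almost every $\varepsilon$;*
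- *$k\geqslant(n-1)p+1$.*

## 5. Comparison with known results

The closest work is [1]. Problem (MM($\varepsilon$)) is taken from there, and (4), (5) correspond to the relations in its Theorem 3.1 and Corollary 3.5. In [1], the vectors $\tau_t$ are derivatives of active indices. Here they are solutions of a linear system whose solvability is proved.

Under (1), Theorem 3.4 removes three hypotheses of [1] at almost every parameter value: finiteness of the active sets, existence of derivatives of the active indices, and Assumption 3.2. Where (SOSC) holds, it also removes the assumption that the solution is differentiable. Theorem 4.1 shows that, when (1) fails, the hypothesis on the derivatives of the active indices cannot be dropped, even almost everywhere.

The general theory in [6] and [3, Theorem 4.101] characterizes the derivative under second-order regularity. For SIP, the standard sufficient condition for this property includes quadratic growth in the lower-level problem. The stability results [10; 11] concern Lipschitz bounds at a reference point and persistence of stationary points, respectively.

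Both lower-level growth and differentiability of the active indices can fail at every parameter value, even for $C^\infty$ data. For example, take $n=2$, $T=[0,1]$, and
$$
f_*=\tfrac12\|x\|^2-x_1-\varepsilon x_2,\qquad f=x_1+\|x\|^2-\psi(t,\varepsilon)^4,
$$
where $\psi$ is smooth and vanishes exactly on the graph of a continuous, nowhere differentiable function $t(\varepsilon)\in(0,1)$. The only active index is $t(\varepsilon)$, and $D_t=0$ there. Theorem 3.4 nevertheless applies. For $C^\infty$ data, Theorem 3.1 also shows that the set where the derivative exists but fails to solve (MM($\varepsilon$)) has Hausdorff dimension zero.

Genericity results have a different scope. The classification in [7] concerns generic data. For finitely many constraints, [12] obtains regularity at almost every parameter after a random perturbation of the problem. The adjoint formula in [13] gives first-order information on the optimal value for definable data. Sard-type theorems were applied to first-order optimality conditions in SIP in [14]. Our results concern a given problem, without perturbation or definability, and allow degeneracy to persist on the whole parameter interval.

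The contradiction argument in Lemma 3.2 is of the type used in [3]. Proposition 6.1 is a variant of Morse's theorem on critical values [15], and its proof uses Yomdin's method of polynomial approximation [16; 17]. The additional difficulty is that the curve $u$ is only once differentiable, so the classical theorem cannot be applied to $G(w,u(\varepsilon))$.

Unlike the pointwise results of [1; 3], our theorems do not decide whether the formula is valid at a prescribed parameter value. Also, the dimension bound concerns points where the derivative exists. The set where (SOSC) holds but the derivative does not exist is only shown to be null.

## 6. Appendix

We use the following fact from semialgebraic geometry [16; 17, Chapter 4].

*For given $d$ and $m$, there is $N$ with the following property. If $P$ is a polynomial of degree at most $m$ and $W\subset\mathbb R^d$ is a closed cube of side $\delta$, then $\{w\in W:P(w)\leqslant0\}$ has at most $N$ connected components. Any two points of one component can be joined within it by a path of length at most $N\delta$.*

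**Proposition 6.1.** *Let $d,\ell\geqslant1$ be integers, and let $G(w,u)$ be a $C^\ell$ mapping from an open subset of a product of two Euclidean spaces to a Euclidean space. Let $E\subset\mathbb R$ be arbitrary, and let $u,\dot u$ be functions on $E$ such that, for every $\varepsilon\in E$,*
$$
u(e)=u(\varepsilon)+\dot u(\varepsilon)(e-\varepsilon)+o(e-\varepsilon)\qquad\text{as }E\ni e\to\varepsilon.
$$
*Let $Z$ be the set of $\varepsilon\in E$ for which there is $w$ such that, at $(w,u(\varepsilon))$,*
$$
G=0,\qquad\dim\ker G_w\leqslant d,\qquad G_u\dot u(\varepsilon)\notin\operatorname{Im}G_w.
$$
*Then $\mathcal H^{d/\ell}(Z)=0$.*

**Proof.** *Step 1. Reduction to one equation.* Consider the zeros of $G$ at which $G_w$ has a given rank $r$ and a kernel of dimension at most $d$. Cover them by countably many neighborhoods in which, after renumbering,
$$
w=(w^1,w^2),\qquad G=(G^1,G^2),
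$$
the $r\times r$ matrix $G^1_{w^1}$ is invertible, and $G^1=0$ is equivalent to $w^1=\phi(w^2,u)$ with $\phi\in C^\ell$. Put
$$
H(w^2,u):=G^2(\phi(w^2,u),w^2,u).
$$
At the zeros under consideration, $H=0$. Also, $H_{w^2}=0$, because $G_w$ has rank $r$.

If $H_u\dot u=0$, then $G_{w^1}\phi_u\dot u+G_u\dot u=0$. Hence, for $\varepsilon\in Z$, some component of $H_u\dot u(\varepsilon)$ is nonzero at the corresponding point.

Adding dummy variables if necessary, it suffices to treat a scalar $C^\ell$ function $H(w,u)$, $w\in\mathbb R^d$, and the set of $\varepsilon$ for which there is $w(\varepsilon)$ with
$$
H=0,\qquad H_w=0,\qquad H_u\dot u(\varepsilon)\ne0\qquad\text{at }(w(\varepsilon),u(\varepsilon)). \tag{20}
$$

*Step 2. Localization.* For each such $\varepsilon$, choose a closed cube $W_0\ni w(\varepsilon)$ and a closed ball $U$ containing $u(\varepsilon)$ in its interior, both with rational data. Choose them so that $W_0\times U$ lies in the domain of $H$ and $H_u(w,u(\varepsilon))\dot u(\varepsilon)\ne0$ on $W_0$.

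For some integer $M$ and all $e\in E$ with $|e-\varepsilon|\leqslant1/M$, we then have
$$
\|u(e)-u(\varepsilon)\|\leqslant M|e-\varepsilon|,\qquad|e-\varepsilon|\leqslant M|H(w,u(e))-H(w,u(\varepsilon))|\quad\forall w\in W_0. \tag{21}
$$
By countable decomposition, it is enough to consider a set $Z_0$ of diameter at most $1/M$ with common $W_0,U,M$.

For $e,\varepsilon\in Z_0$, take $w=w(\varepsilon)$ in (21). Since $H(w(\varepsilon),u(\varepsilon))=H(w(e),u(e))=0$, we obtain
$$
|e-\varepsilon|\leqslant M\big|H(w(\varepsilon),u(e))-H(w(e),u(e))\big|. \tag{22}
$$

*Step 3. Successive refinement of a cover.* Divide $W_0$ into $O(\delta^{-d})$ cubes $W$ of side $\delta$, and put $Z_W:=\{\varepsilon\in Z_0:w(\varepsilon)\in W\}$. Let $N$ be the constant from the semialgebraic fact for degree $2\ell$. We claim that, for $j=1,\dots,\ell$,
$$
Z_W\text{ is a union of at most }N^{j-1}\text{ sets of diameter }o(\delta^j), \tag{23}
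$$
uniformly in $W$ as $\delta\to0$.

For $e\in Z_W$, relation (20) and uniform continuity give $H_w(\cdot,u(e))=o(1)$ on $W$. Thus (22) proves (23) for $j=1$.

Assume (23) for some $j<\ell$, and let $S$ be one of the sets. Fix $e_0\in S$. Let $P$ be the Taylor polynomial of degree $\ell$ of $H(\cdot,u(e_0))$ at the center of $W$.

Since $\ell\geqslant2$, the mapping $H_w$ is Lipschitz on $W_0\times U$. By (21),
$$
\gamma:=\sup_{e\in S,\ w\in W}\|H_w(w,u(e))-\nabla P(w)\|\leqslant C\operatorname{diam}S+o(\delta^{\ell-1})=o(\delta^j).
$$
By (20), all points $w(e)$, $e\in S$, lie in
$$
\Sigma:=\{w\in W:\|\nabla P(w)\|^2\leqslant\gamma^2\}.
$$
On $\Sigma$, we have $\|H_w(\cdot,u(e))\|\leqslant2\gamma$ for every $e\in S$.

Split $S$ into at most $N$ subsets according to the component of $\Sigma$ containing $w(e)$. If $e$ and $\varepsilon$ belong to the same subset, integrate $H_w(\cdot,u(e))$ along a path in $\Sigma$ of length at most $N\delta$ joining $w(e)$ to $w(\varepsilon)$. By (22),
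$$
|e-\varepsilon|\leqslant2MN\gamma\delta=o(\delta^{j+1}).
$$
This proves (23).

For $j=\ell$, we obtain a cover of $Z_0$ by $O(\delta^{-d})$ sets of diameter $o(\delta^\ell)$. The sum of their diameters raised to the power $d/\ell$ tends to zero. Hence $\mathcal H^{d/\ell}(Z_0)=0$. □

## References

1. Kostyukova O. I., Tchemisova T. V. Parametric semi-infinite programming problems: properties of solution functions. *Proceedings of the Institute of Mathematics of the NAS of Belarus*, 2026, vol. 34, iss. 1s, pp. 32–49.

2. Fiacco A. V. *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. New York, Academic Press, 1983.

3. Bonnans J. F., Shapiro A. *Perturbation Analysis of Optimization Problems*. New York, Springer, 2000.

4. Hettich R., Kortanek K. O. Semi-infinite programming: Theory, methods, and applications. *SIAM Review*, 1993, vol. 35, iss. 3, pp. 380–429.

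5. Shapiro A. Second-order derivatives of extremal-value functions and optimality conditions for semi-infinite programs. *Mathematics of Operations Research*, 1985, vol. 10, iss. 2, pp. 207–219.

6. Bonnans J. F., Cominetti R., Shapiro A. Sensitivity analysis of optimization problems under second order regular constraints. *Mathematics of Operations Research*, 1998, vol. 23, iss. 4, pp. 806–831.

7. Jongen H. Th., Stein O. On generic one-parametric semi-infinite optimization. *SIAM Journal on Optimization*, 1997, vol. 7, iss. 4, pp. 1103–1137.

8. Federer H. *Geometric Measure Theory*. New York, Springer, 1969.

9. Whitney H. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1935, vol. 1, iss. 4, pp. 514–517.

10. Shapiro A. On Lipschitzian stability of optimal solutions of parametrized semi-infinite programs. *Mathematics of Operations Research*, 1994, vol. 19, iss. 3, pp. 743–752.

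11. Rückmann J.-J. On existence and uniqueness of stationary points in semi-infinite optimization. *Mathematical Programming*, 1999, vol. 86, pp. 387–415.

12. Jiang X., He C., Hong M., Zhang S. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

13. Bolte J., Pauwels E., Traoré C. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

14. Barbet L., Dambrine M., Daniilidis A., Rifford L. Sard theorems for Lipschitz functions and applications in optimization. *Israel Journal of Mathematics*, 2016, vol. 212, pp. 757–790.

15. Morse A. P. The behavior of a function on its critical set. *Annals of Mathematics*, 1939, vol. 40, iss. 1, pp. 62–70.

16. Yomdin Y. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983, vol. 264, pp. 495–515.

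17. Yomdin Y., Comte G. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics, vol. 1834. Berlin, Springer, 2004.
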